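# The Staircase Law for Distributed Policy Evaluation: Fractional Orders Attain the Optimal Time-Invariant Exponents

Claude

*Autonomous unpublished manuscript*

Distributed policy evaluation with linear features is a quadratic consensus problem. Its difficulty is measured by the condition number $\kappa$ of the local costs and the condition number $\chi$ of the network. We determine the exponents of $\kappa$ and $\chi$ achievable by linear time-invariant algorithms that know a curvature upper bound but neither condition number, may have infinite memory, and amplify reward noise by at most a constant. The network is fixed and undirected, and the local Hessians may differ.

For $\kappa$ above a constant, the pairs $(\kappa,\chi)$ solved to a small constant accuracy in $T$ rounds lie, up to constants, in boundedly many rectangles with corners on the hyperbola $\kappa\chi=T^2$. Conversely, a signed sum of fractional order primal-dual iterations covers any finite union of rectangles $\kappa\le T^{\alpha}$, $\chi\le T^{2-\alpha}$ with $0<\alpha<2$. With one gradient per round, $O(\kappa^{1/\alpha}+\chi^{1/\beta})$ rounds are therefore possible exactly when $\alpha+\beta\le2$. With several gradients per round, $O((\kappa\chi)^{1/2+\tau})$ is possible for every $\tau>0$, but no single algorithm of the class reaches $(\kappa\chi)^{1/2+o(1)}$. Every convergent integer order algorithm needs $\Omega(\kappa+\chi)$ rounds at small enough accuracy.

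## 1. Introduction

In multiagent reinforcement learning, agents evaluate a common policy from local rewards by communicating with their neighbors. With linear features, this amounts to minimizing a sum of quadratics under a consensus constraint [1–3]. Such problems need $\Omega(\sqrt{\kappa\chi}\log(1/\epsilon))$ communication rounds [4], and algorithms tuned to $\kappa$ and $\chi$ match this bound [4, 5].

Both numbers are global, and agents seldom know them. One remedy is to adapt the step sizes online [6]. Another is to run one fixed linear recursion on every problem, as many standard methods do [7]. To our knowledge, the best bound for a fixed recursion independent of $\kappa$ and $\chi$ is $O((\kappa+\chi)\log(1/\epsilon))$, attained by NIDS [8]. Arjevani and Shamir [9] showed that, even for one agent, oblivious methods that do not know $\kappa$ cannot achieve $\kappa^a\log(1/\epsilon)$ with $a<1$. This leaves open what is possible at fixed accuracy, or with a mild power of $1/\epsilon$.

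Fractional order dynamics are time-invariant and have infinite memory [10, 11]. Dai et al. [1] applied them to policy evaluation, with a primal order $\alpha$ and a dual order $\beta$. They gave convergence theorems for $\alpha,\beta<1$ and for $1<\alpha<2$, $\alpha+\beta=2$, and observed a speedup in a simulation. Their work raises two questions: can fractional orders provably outperform all integer order designs, and is the line $\alpha+\beta=2$ a real boundary? We answer both affirmatively for the class of algorithms described above, in discrete time.

The contributions are as follows:

(1) We construct fractional order algorithms that reach any fixed accuracy in $O(\min_j(\kappa^{1/\alpha_j}+\chi^{1/(2-\alpha_j)}))$ rounds, for any finite list of orders $\alpha_j\in(0,2)$ (Theorem 1).

(2) We prove that every linear time-invariant algorithm with bounded noise amplification obeys a staircase law of the same shape (Theorem 2). This characterizes the achievable exponents (Theorem 3).

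(3) We prove that convergent integer order algorithms need $\Omega(\kappa+\chi)$ rounds at small enough accuracy (Theorem 4).

Theorem 2 uses agents with different Hessians. Theorems 1 and 4 also apply when all agents share one Hessian, as in [1]. The lower bounds do not concern adaptive methods or aperiodic schedules.

Analytic interpolation has been used to bound the asymptotic rates of algorithms tuned to known parameters [12–14]. Our lower bound is in the same spirit, but it compares different instances at a finite horizon, through a Schwarz lemma on the bidisc. Our construction uses discretized fractional calculus [15], gradient extrapolation as in Popov's method [16], Richardson extrapolation, and the combination technique for sparse grids [17].

Section 2 formulates the problem. Section 3 presents the algorithm, and Section 4 proves the lower bounds. Section 5 gives an example, and Section 6 concludes.

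## 2. Problem Formulation

**2.1. Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_H^2=x^THx$. A matrix $X$ is accretive if $X+X^*\succeq0$. Sequences vanish at negative times, and $\hat x(z)=\sum_{k\ge0}x_kz^k$. Throughout, $\delta=1-z$, so multiplication by $\delta^\alpha$ is the Grünwald–Letnikov difference of order $\alpha$. Positive constants $c,C$ may depend on the algorithm but never on the instance.

**2.2. Graph Theory.** Let $W$ be a weighted Laplacian of the communication graph of $n$ agents.

*Assumption 1.* The graph is fixed, undirected and connected, and $0\preceq W\preceq I$.

This assumption is in force throughout. The edge weights $1/(2\max\{\deg i,\deg j\})$ always give $W\preceq I$. On a ring they give the eigenvalues $\sin^2(\pi j/n)$. We also write $W$ for $W\otimes I_d$, and $\Pi$ for the orthogonal projection onto its kernel, the consensus subspace.

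**2.3. Policy Evaluation.** Let $\phi$ be a feature map into $\mathbb R^d$ and $\gamma$ the discount factor. Agent $i$ observes transitions $s\to s'$ with local rewards $R_i$. It forms the sample means $A_i$, $C_i$, $\tilde b_i$ of $\phi(s)(\phi(s)-\gamma\phi(s'))^T$, $\phi(s)\phi(s)^T$, $R_i\phi(s)$. Its regularized projected Bellman error is

$$f_i(\theta)=\tfrac12\|A_i\theta-\tilde b_i\|^2_{C_i^{-1}}+\tfrac\rho2\|\theta\|^2=\tfrac12\theta^TH_i\theta-b_i^T\theta+\text{const}.$$

Every $H_i\succ0$ and every $b_i$ can occur: one-step episodes and $\rho=0$ give $H_i=A_i=C_i$ and $b_i=\tilde b_i$.

An instance has *type* $(\kappa,\chi)$ if $\kappa^{-1}I\preceq H_i\preceq I$ for all $i$ and the positive eigenvalues of $W$ are at least $1/\chi$. Here $\kappa\ge1$, $\chi\ge2$, and $n,d$ are arbitrary. Let $H=\operatorname{diag}(H_i)$ and $b=(b_i)\ne0$. The stacked solution $x^*$ is determined by

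$$\Pi x^*=x^*,\qquad \Pi(Hx^*-b)=0. \tag{1}$$

**2.4. Time-Invariant Algorithms.**

*Definition 1.* An *algorithm* with $m$ gradients per round produces queries $x_k^1,\dots,x_k^m\in\mathbb R^{nd}$ and outputs $y_k$ by

$$x_k^j=-\sum_{t=0}^k\sum_{l=1}^mG_t^{jl}(W)g^l_{k-t},\qquad g_k^j=Hx_k^j-b,\qquad y_k=-\sum_{t=0}^k\sum_{l=1}^mO_t^l(W)g^l_{k-t}. \tag{2}$$

The entries of $G_t(\lambda)$ and $O_t(\lambda)$ are real polynomials of degree at most $q(t+1)$, for a fixed integer $q\ge1$. They do not depend on the instance. The matrix $G_0$ is lower triangular with constant nonnegative diagonal. The series $G(z,\lambda)=\sum_tG_t(\lambda)z^t$ and $O(z,\lambda)=\sum_tO_t(\lambda)z^t$ converge for $|z|<1$ and $0\le\lambda\le1$.

The algorithm has *integer order* if $G$ and $O$ are rational in $(z,\lambda)$ with a common denominator equal to $1$ at $z=0$. This is the case whenever each agent stores finitely many vectors.

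The definition allows unlimited memory, any number of vectors per message, $q$ exchanges per round, and proximal steps (positive diagonal entries of $G_0$). A periodic method is covered by treating one period as one round.

The matrix $G(z,0)$ describes the algorithm on the consensus subspace. We say that there are *at most $p$ primal modes* if, for every $r\in[0,1)$, the eigenvalues of $G(r,0)$ have at most $p$ distinct moduli. This always holds with $p=m$.

*Definition 2.* The relative error is $e_k=\|y_k-x^*\|_H/\|b\|_{H^{-1}}$. The *settling time* $T_\epsilon(\kappa,\chi)$ is the least integer $T\ge1$ such that

$$\frac1t\sum_{k<t}e_k^2\le\epsilon^2\quad\text{for all }t\ge T\text{ and all instances of type }(\kappa,\chi).$$

The normalization is the initial local suboptimality, since $\|b\|^2_{H^{-1}}=2\sum_i(f_i(0)-\min f_i)$.

With $H$ acting on each of the $m$ queries, the *sensitivity* is the power series

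$$S(z)=\big(I+H^{1/2}G(z,W)H^{1/2}\big)^{-1}.$$

By (2), $H^{-1/2}\hat g=-S(z)(\mathbf 1\otimes H^{-1/2}b)/\delta$.

*Assumption 2.* There is $M$ such that, on every instance, $S(z)$ converges and $\|S(z)\|\le M$ for $|z|<1$.

Equivalently, perturbations of the reward vector $b$ in the gradient evaluations are amplified by at most $M$ in the gradients, both being measured in the $\ell^2$ norm built on $\|\cdot\|_{H^{-1}}$. We call such an algorithm *robust*.

**2.5. Two Lemmas.** The first lemma expresses the finite speed of communication.

**Lemma 1.** *Let $P(z,\lambda)=1+\sum_{k\ge1}P_k(\lambda)z^k$, where $P_k$ is a complex polynomial of degree at most $qk$ and $P_k(0)=0$. Suppose that, for a dense set of $\lambda\in[0,1]$, the series converges and has positive real part in $|z|<1$. Then*

$$|P(r,\lambda)|\le1+\frac{4q\sqrt\lambda}{1-r}\qquad(0\le r<1,\ 0\le\lambda\le1).$$

*Proof.* Carathéodory's coefficient inequality and continuity give $|P_k|\le2$ on $[0,1]$. Hence the series converges, with $\operatorname{Re}P\ge0$, for all $\lambda\in[0,1]$. Substitute

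$$z=(z_1z_2)^q,\qquad\lambda=-\frac{(z_1-z_2)^2}{4z_1z_2}.$$

The term $P_k(\lambda)z^k$ becomes a homogeneous polynomial of degree $2qk$. When $|z_1|=|z_2|\ne0$ we have $\lambda\in[0,1]$, so this polynomial is bounded by $2$ on the unit torus. The series therefore defines a holomorphic function $F$ on the bidisc. The maximum principle on the tori $|z_1|=|z_2|<1$ gives $\operatorname{Re}F\ge0$. Also, $F=1$ on the diagonal $z_1=z_2$.

Write $r=\varrho^{2q}$ and $\lambda=\sin^2\vartheta$. Choose a disc automorphism $h$ and $t\in[0,1)$ with $h(\pm t)=\varrho e^{\pm i\vartheta}$. Invariance of the hyperbolic distance gives

$$\frac{2t}{1-t^2}=\frac{2\varrho\sqrt\lambda}{1-\varrho^2}.$$

The function $\zeta\mapsto F(h(\zeta),h(-\zeta))$ has nonnegative real part and equals $1$ at $0$. By the Schwarz lemma,

$$|P(r,\lambda)|\le\frac{1+t}{1-t}\le1+\frac{4t}{1-t^2}.$$

Finally, $1-r\le q(1-\varrho^2)$. ∎

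The second lemma says that a bounded rational function changes only at the scales of its poles.

**Lemma 2.** *For every integer $\ell$ and $\tau>0$ there is $R\ge8$ with the following property. Let $0<s_1\le s_2$, and let $f$ be a ratio of polynomials of degree at most $\ell$. If $|f|\le1$ on $(0,Rs_2]$ and $f$ has no pole in $s_1/R\le|s|\le Rs_2$, then $|f(s_1)-f(s_2)|<\tau$.*

*Proof.* Write $f$ in lowest terms and let $2s_1/R\le\varrho\le Rs_2/4$. Each pole has modulus at most $\varrho/2$ or at least $4\varrho$. So the modulus of the denominator varies by a factor of at most $5^\ell$ on $\varrho\le|s|\le2\varrho$. By scaling and equivalence of norms, the maximum modulus of the numerator on $|s|=\varrho$ is at most $C_\ell$ times its maximum modulus on $[\varrho,2\varrho]$. Thus $|f|\le5^\ell C_\ell$ on the annulus $2s_1/R\le|s|\le Rs_2/4$.

Let $f_0$ be the constant Laurent coefficient on this annulus. Cauchy's estimates give $|f(s)-f_0|\le2\cdot5^\ell C_\ell\sum_{j\ge1}(4/R)^j$ for $s_1\le|s|\le s_2$. Take $R$ large. ∎

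## 3. Fractional Order Dynamics for Policy Evaluation

Fix an integer $N\ge1$ and a step size $\eta>0$. Let $u(z)=\sum u_tz^t$ and $v(z)=\sum v_tz^t$ satisfy $u_0=v_0=1$. A *run* has a primal variable $w$, a dual variable $\nu$ and a query $x$, related by

$$u\,(I-W)\hat w=-\eta\hat g-\hat\nu,\qquad v\,\hat\nu=W\hat w,\qquad\hat x=\hat w+\eta\delta^{2N}\hat g. \tag{3}$$

For $u=\delta^\alpha$ and $v=\delta^\beta$, the first two equations are primal descent of order $\alpha$ and dual ascent of order $\beta$. The third replaces the current gradient by an extrapolation, which makes the scheme explicit. Eliminating $w$ and $\nu$ gives

$$G(z,W)=\eta\,(K^{-1}-\delta^{2N}I),\qquad K=u\,(I-W)+W/v. \tag{4}$$

In particular, $G_0=0$ and $\deg G_t\le t$.

For $1\le l\le N$ define

$$D_{\alpha,l}=\frac{l\delta^\alpha}{1+(l-1)\delta^\alpha},\qquad\omega_l=(-1)^{l-1}\binom Nl.$$

Let $X_k[\alpha,\beta]$ be the sum, with weights $\omega_l\omega_{l'}$, of the queries of the $N^2$ runs with $u=D_{\alpha,l}$ and $v=D_{\beta,l'}$. For $N=1$ this is a single run with orders $\alpha,\beta$.

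**Algorithm 1.**

*Parameters:* $N$, $\eta$, and orders $0<\alpha_1<\dots<\alpha_p$ and $\beta_1>\dots>\beta_p>0$ with $\alpha_j+\beta_j\le2$.

*Update:* for $k=0,1,\dots$, each run computes

$$\begin{aligned}
h_k&=\sum_{t=1}^k\big(v_t\nu_{k-t}-u_t(I-W)w_{k-t}\big),&x_k&=h_k+\eta\sum_{t=1}^{2N}(-1)^t\binom{2N}tg_{k-t},\\
g_k&=Hx_k-b,\qquad w_k=h_k-\eta g_k,&\nu_k&=Ww_k-\sum_{t=1}^kv_t\nu_{k-t}.
\end{aligned}$$

*Return:*

$$y_k=\sum_{j=1}^pX_k[\alpha_j,\beta_j]-\sum_{j=1}^{p-1}X_k[\alpha_j,\beta_{j+1}]. \tag{5}$$

Each round uses $m=(2p-1)N^2$ local gradients and one exchange of $m$ vectors. For $N=1$, the matrix $G(z,0)$ is diagonal with entries $\eta(\delta^{-\alpha_j}-\delta^2)$, so there are at most $p$ primal modes.

**Theorem 1.** *There is $\eta>0$, depending only on $N$ and the orders, for which Algorithm 1 is robust and, for every $\epsilon>0$,*

$$T_\epsilon(\kappa,\chi)\le C_\epsilon T_0,\qquad T_0=\min_j\max\{\kappa^{1/\alpha_j},\chi^{1/\beta_j}\}.$$

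*If $\alpha_j+\beta_j<2$ for all $j$, then also $e_k\le C(T_0/k)^\sigma$ for every $k\ge1$, where $\sigma=N\min\{\alpha_1,\beta_p\}$.*

*Proof.* Put $\psi_0=\min\{3\pi/4,\ \pi/\max_j(\alpha_j+\beta_j)\}\ge\pi/2$ and

$$\Omega=\{\delta:\ 0<|\delta|<4,\ |\arg\delta|<\psi_0\}.$$

This set contains $1-z$ whenever $|z|<1$. Let $c_0>0$ be the minimum of $\cos((\alpha-\beta)\psi_0/2)$ over the pairs $(\alpha,\beta)$ in (5). Take $\eta=c_0/(6\cdot16^N)$.

*Step 1: bounds on the sensitivity.* Fix $\delta\in\Omega$ and a pair $(\alpha,\beta)$ in (5). Let $\varphi=\frac12(\alpha-\beta)\arg\delta$, so that $\cos\varphi\ge c_0$. Since $1/D_{\alpha,l}$ is a convex combination of $1$ and $\delta^{-\alpha}$, the argument of $D_{\alpha,l}$ lies between $0$ and $\alpha\arg\delta$. Because $(\alpha+\beta)|\arg\delta|<\pi$, both $e^{-i\varphi}D_{\alpha,l}$ and $e^{-i\varphi}/D_{\beta,l'}$ have positive real part. Taking real parts of quadratic forms shows that

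$$\|(I+X+Y)^{-1}\|\le2/c_0\quad\text{if }e^{i\varphi}X\text{ or }e^{-i\varphi}X\text{ is accretive and }\|Y\|\le c_0/2. \tag{6}$$

Regard $u,v$ as complex variables, with $\delta$ fixed. By (4), the sensitivity of a run is

$$S(u,v)=(I-\eta\delta^{2N}\Sigma H)^{-1}\Sigma,\qquad\Sigma=(I+\eta H^{1/2}K^{-1}H^{1/2})^{-1}. \tag{7}$$

In each of the following cases $\|\Sigma\|\le3/c_0$. In (b)–(d), the stated formula also shows that $\Sigma$ is holomorphic in the free variable, including at $0$.

(a) *$u=D_{\alpha,l}$ and $v=D_{\beta,l'}$.* Then $K$ is invertible and $e^{i\varphi}K^{-1}$ is accretive, so (6) applies.

(b) *$u=D_{\alpha,l}$ with $|u|\le1$, and $|v|\le1/(2\chi)$.* On the consensus subspace, $K^{-1}=1/u$. On its complement, $K^{-1}=v(W+uv(I-W))^{-1}$ has norm at most $1$. Apply (6) with $X=\eta H^{1/2}\Pi H^{1/2}/u$ and $\|Y\|\le\eta$.

(c) *$v=D_{\beta,l'}$ and $|u|\le\eta^2/\kappa$.* Write $\Sigma=I-(I+\eta^{-1}H^{-1/2}KH^{-1/2})^{-1}$. Apply (6) with $X=H^{-1/2}WH^{-1/2}/(\eta v)$ and $\|Y\|\le\eta$.

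(d) *$v=0$ and $|u|\le\eta^2/\kappa$.* Here $\Sigma=u(uI+\eta H^{1/2}\Pi H^{1/2})^{-1}$. The positive eigenvalues of $H^{1/2}\Pi H^{1/2}$ are at least $1/\kappa$, so $\|\Sigma\|\le1$. At $u=0$, $\Sigma$ is the orthogonal projection $S_*$ onto the kernel of $\Pi H^{1/2}$.

By the choice of $\eta$ and (7), $S$ is also holomorphic in these cases, with $\|S\|\le6/c_0$. Moreover, $\|S(0,0)-S_*\|\le C|\delta|^{2N}$. Case (a) shows that the sensitivity of every run is holomorphic and bounded for $\delta\in\Omega$. The runs are independent, so Assumption 2 holds.

*Step 2: extrapolation.* Let $f$ be holomorphic and bounded by $6/c_0$ on a disc of radius $\varrho\le1$ about $0$. If $|\delta|^\alpha\le\varrho/(8N)$, then

$$\Big\|\sum_l\omega_lf(D_{\alpha,l})-f(0)\Big\|\le C(|\delta|^\alpha/\varrho)^N. \tag{8}$$

Indeed, $t\mapsto f(t/(1+t-\delta^\alpha))$ is holomorphic and bounded for $|t|\le\varrho/4$, and equals $f(D_{\alpha,l})$ at $t=l\delta^\alpha$. Expand it in a Taylor series, and use $\sum_l\omega_l=1$ and $\sum_l\omega_ll^j=0$ for $1\le j<N$.

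*Step 3: cancellation.* Let $S[\alpha,\beta]=\sum_{l,l'}\omega_l\omega_{l'}S(D_{\alpha,l},D_{\beta,l'})$. Let $E$ be the signed sum of these matrices as in (5), minus $S_*$. If the index $i$ attains $T_0$, regroup the terms as

$$E=\big(S[\alpha_i,\beta_i]-S_*\big)+\sum_{j<i}\big(S[\alpha_j,\beta_j]-S[\alpha_j,\beta_{j+1}]\big)+\sum_{j>i}\big(S[\alpha_j,\beta_j]-S[\alpha_{j-1},\beta_j]\big).$$

We have $\chi\le T_0^{\beta_j}$ for $j\le i$, and $\kappa\le T_0^{\alpha_j}$ for $j\ge i$. Suppose that $T_0|\delta|$ is below a small constant. Then all $|D_{\alpha,l}|\le1$, and (8) gives the following, each up to an error $C(T_0|\delta|)^\sigma$:

- For $j<i$, both terms equal $\sum_l\omega_lS(D_{\alpha_j,l},0)$, by (b).
- For $j>i$, both terms equal $\sum_l\omega_lS(0,D_{\beta_j,l})$, by (c).
- $S[\alpha_i,\beta_i]$ equals $S(0,0)$, by (b) and then (d), and hence equals $S_*$.

For larger $T_0|\delta|$, use the bound from (a). Altogether,

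$$\|E\|\le C\min\{1,(T_0|\delta|)^\sigma\}\qquad(\delta\in\Omega). \tag{9}$$

*Step 4: return to the time domain.* Each run satisfies $H^{1/2}\hat x=(I-S)H^{-1/2}b/\delta$, and (1) gives $H^{1/2}x^*=(I-S_*)H^{-1/2}b$. The weights in (5) sum to $1$, so

$$\sum_kH^{1/2}(y_k-x^*)z^k=-EH^{-1/2}b/\delta.$$

On the circle $z=e^{-1/t+i\vartheta}$, $|\vartheta|\le\pi$, we have $|\delta|\asymp1/t+|\vartheta|$. With $\sigma'=\min\{\sigma,1/4\}$, Parseval's identity and (9) give

$$\frac1t\sum_{k<t}e_k^2\le\frac Ct\int_{-\pi}^\pi T_0^{2\sigma'}(1/t+|\vartheta|)^{2\sigma'-2}\,d\vartheta\le C(T_0/t)^{2\sigma'}.$$

This proves the bound on $T_\epsilon$.

If all $\alpha_j+\beta_j<2$, choose $\pi/2<\psi_1<\psi_0$. Apply Cauchy's coefficient formula on the boundary of $\{|\delta|\le3,\ |\arg\delta|\le\psi_1\}$. By (9), a small arc around the vertex contributes nothing in the limit. We have $|z|\ge1+c|\delta|$ on the two rays and $|z|\ge2$ on the outer arc. Therefore

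$$e_k\le CT_0^\sigma\Big(\int_0^3s^{\sigma-1}e^{-cks}\,ds+2^{-k}\Big)\le C(T_0/k)^\sigma.\qquad∎$$

## 4. Limits of Time-Invariant Dynamics

We now show that the staircase shape in Theorem 1 is forced on every robust algorithm.

**Theorem 2 (staircase law).** *For every robust algorithm there are $C$ and $\kappa_0$, depending only on $m,q,M$, with the following property. If $\kappa\ge\kappa_0$ and $T\ge T_{1/32}(\kappa,\chi)$ is an integer, then $G(1-1/T,0)$ has an eigenvalue $a$ such that*

$$\kappa\le C|a|\qquad\text{and}\qquad\chi\le CT^2/|a|.$$

The matrix $G(1-1/T,0)$ depends on neither $\kappa$ nor $\chi$. Thus at most $m$ rectangles contain all the types with $\kappa\ge\kappa_0$ that are solved by time $T$.

*Proof. Step 1: a family of instances.* Take a ring with $n\ge3$ agents, $d=3$, and $\lambda=\sin^2(\pi j/n)$ with $0<j<n$. Let $U_i$ be the rotation of $\mathbb R^3$ about the first axis through the angle $2\pi ji/n$. For $0<\mu\le1$ and $0\le s\le1$, put

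$$B=\begin{pmatrix}\mu+(1-\mu)s&(1-\mu)\sqrt{s(1-s)}\\(1-\mu)\sqrt{s(1-s)}&1-(1-\mu)s\end{pmatrix},\qquad H_i=U_i(B\oplus1)U_i^T.$$

The eigenvalues of $B$ are $\mu$ and $1$. The isometry $\iota(y_1,y_2)=(n^{-1/2}U_i(y_1,y_2,0)^T)_i$ satisfies $H\iota=\iota B$ and $W\iota=\iota\operatorname{diag}(0,\lambda)$. Let $b=\iota(1,0)$. The algorithm stays in the range of $\iota$, and (1) gives $x^*=\iota(1/B_{11},0)$.

Write $B$ also for $B\otimes I_m$, and define

$$\mathcal G=\operatorname{diag}(G(z,0),G(z,\lambda)),\qquad\Delta(s)=\det(I+B\mathcal G).$$

Conjugation by $\operatorname{diag}(I,-I)$ shows that $\Delta$ is even in $B_{12}$. So $\Delta$ is a polynomial of degree at most $\ell=2m$ in each of $s$ and $\mu$. By Assumption 2, it does not vanish for $s\in[0,1]$ and $|z|<1$. Hence

$$Q(s):=\frac{\Delta(s)}{\Delta(0)}=1+\sum_{j=1}^\ell Q_js^j=\prod_{l=1}^\ell(1+\rho_ls),\qquad\rho_l\notin(-\infty,-1],$$

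where

$$\Delta(0)=\det(I+\mu G(z,0))\det(I+G(z,\lambda)). \tag{10}$$

Put $r=1-1/T$ and $\Lambda=1+\lambda T^2$. We estimate the $Q_j$ at $z=r$ in three ways.

*Step 2: communication gives $|Q_j|\le C\Lambda^j$ for all $\mu$.* At $\lambda=0$, $\Delta$ depends on $B$ only through its eigenvalues. At $z=0$, triangularity gives $\Delta=\prod_l(1+\mu G_0^{ll})(1+G_0^{ll})$, independently of $s$ and $\lambda$. So $Q\equiv1$ in both cases.

For $k\ge1$, the coefficient of $z^k$ in $\Delta$ has degree at most $q(k+\ell)\le q'k$ in $\lambda$, where $q'=q(\ell+1)$. Thus each $Q_j$ is a power series in $z$ without constant term, whose $k$th coefficient is a polynomial of degree at most $q'k$ vanishing at $\lambda=0$.

Using the principal square root and a real constant $\vartheta$, set

$$\zeta_l=\frac{\sqrt{1+\rho_l}-1}{\sqrt{1+\rho_l}+1},\qquad P=\frac1\ell\sum_{l=1}^\ell\frac{1+e^{i\vartheta}\zeta_l}{1-e^{i\vartheta}\zeta_l}.$$

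Since $|\zeta_l|<1$, every summand has positive real part. The numbers $-\rho_l$ are the roots of a monic polynomial with coefficients $Q_1,\dots,Q_\ell$. By the residue theorem, $P$ is a holomorphic function of these coefficients, equal to $1$ when they vanish. Substituting the series $Q_j$ preserves the degree bound and the vanishing at $\lambda=0$. Ring eigenvalues are dense in $[0,1]$, so Lemma 1 applies to $P$ with $q'$ in place of $q$.

At the point $(r,\lambda)$, choose $\vartheta$ so that $e^{i\vartheta}\zeta_l=|\zeta_l|$. Then

$$|1+\rho_l|^{1/2}\le\frac{1+|\zeta_l|}{1-|\zeta_l|}\le\ell\operatorname{Re}P\le\ell\,(1+4q'T\sqrt\lambda).$$

Hence $|\rho_l|\le C\Lambda$ for every $l$, which proves the claim.

*Step 3: robustness gives $|Q_j|\le C\mu^{-j}$ for all $\mu$.* Let $B_0=\operatorname{diag}(\mu,1)$ and write $B=B_0^{1/2}(I+Z)B_0^{1/2}$. For complex $s$ with $|s|\le\mu$, we have $\|Z\|\le3\sqrt{|s|/\mu}$. Also,

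$$Q(s)=\det\big(I+Z(I-S_0)\big),\qquad S_0=(I+B_0^{1/2}\mathcal GB_0^{1/2})^{-1}.$$

The matrix $S_0$ is a restriction of the sensitivity for $s=0$, so $\|S_0\|\le M$. Therefore $Q$ has no zero in $|s|<\mu/(9(1+M)^2)$, and $|\rho_l|\le C/\mu$.

*Step 4: accuracy gives $|Q_j|\ge c\kappa^j$ for some $j$ at $\mu=1/\kappa$.* From now on, take the largest $n$ with $\lambda=\sin^2(\pi/n)\ge1/\chi$. Then $n\ge4$ and $\lambda\le2/\chi$. For $\mu=1/\kappa$, all the instances of Step 1 have type $(\kappa,\chi)$.

By Cauchy–Schwarz, $\sum_{k<t}e_k\le\max\{t,T\}/32$. Summation by parts gives

$$(1-r)\sum_kr^ke_k=(1-r)^2\sum_{t\ge1}r^{t-1}\sum_{k<t}e_k\le\frac1{16}.$$

Let $\bar y(s)$ be the first coordinate of $(1-r)\iota^T\hat y(r)$. Since $B\succeq\mu I$, the last inequality implies

$$\Big|\mu\bar y(s)-\frac1{1+(\kappa-1)s}\Big|\le\frac1{16}\qquad(0\le s\le1). \tag{11}$$

By (2),

$$\bar y(s)=\begin{pmatrix}O(r,0)&0\end{pmatrix}(I+B\mathcal G)^{-1}\begin{pmatrix}\mathbf 1\\0\end{pmatrix}.$$

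This is even in $B_{12}$. By Cramer's rule, it is a polynomial in $s$ of degree at most $\ell$, divided by $Q(s)$.

By (11), $\mu\bar y/2$ is bounded by $1$ on $[0,1]$. Its values at $s_1=1/(\kappa-1)$ and $s_2=3/(\kappa-1)$ differ by at least $1/16$. For $\kappa_0$ large, Lemma 2 gives a pole with $|s|\le C/\kappa$. Hence $\max_l|\rho_l|\ge c\kappa$. The claim follows from the standard root bound $\max_l|\rho_l|\le2\max_j|Q_j|^{1/j}$.

*Step 5: locating the eigenvalue.* For this $j$, let $F(\mu)=\mu^jQ_j$ at $(r,\lambda)$. It is a rational function of $\mu$ of degree at most $2\ell$. By (10), its finite poles have the form $-1/a$, with $a$ an eigenvalue of $G(r,0)$. Steps 2–4 give constants $0<c_1\le C_1$ such that

$$|F(\mu)|\le C_1\min\{1,\mu\Lambda\}\quad(0<\mu\le1),\qquad|F(1/\kappa)|\ge c_1.$$

Put $s_1=c_1/(2C_1\Lambda)$ and $s_2=1/\kappa$. Then $|F|\le c_1/2$ on $(0,s_1]$. So $s_1<s_2$ and $|F(s_1)-F(s_2)|\ge c_1/2$. For $\kappa_0$ large, Lemma 2 applied to $F/C_1$ gives a pole with $s_1/R\le1/|a|\le Rs_2$. That is,

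$$\kappa/R\le|a|\le C_2(1+\lambda T^2).$$

If also $\kappa_0\ge2RC_2$, then $|a|\le2C_2\lambda T^2\le4C_2T^2/\chi$. ∎

*Remark 1.* For $m=1$, the uniform bound $M$ is unnecessary. It suffices that $S(z)$ converge for $|z|<1$ on every instance. In that case $1+\mu G(r,\lambda)\ne0$ for $0<\mu\le1$, so $G(r,\lambda)>-1$. The algorithm $(G/2,O/2)$ on $(H,b)$ is the given algorithm on $(H/2,b/2)$, so its settling time is at most $T_\epsilon(2\kappa,\chi)$. It satisfies $\|S_0\|\le2$ at $z=r$, which is the only use of $M$ in the proof.

*Remark 2.* Suppose that the output is a fixed linear combination of the current queries. Then Assumption 2 gives $\sum_{k<t}e_k^2\le Ct$ for all $t$. A guarantee $e_k\le1/64$ for all $k\ge T$ therefore implies $T_{1/32}\le CT$. For such algorithms, Theorem 2 also restricts last-iterate guarantees.

Say that an algorithm *attains* $(\alpha,\beta)\in(0,\infty)^2$ if $T_\epsilon(t^\alpha,t^\beta)=O(t)$ as $t\to\infty$, for every fixed $\epsilon>0$. The bounds on $T_\epsilon$ below are likewise understood for every fixed $\epsilon$.

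**Theorem 3.**

*(i) A set of pairs is attained by one robust algorithm with at most $p$ primal modes if and only if it lies in a union of $p$ rectangles $(0,\alpha_j]\times(0,2-\alpha_j]$ with $0<\alpha_j<2$.*

*(ii) Let $\alpha,\beta>0$. A robust algorithm with one gradient per round and $T_\epsilon=O(\kappa^{1/\alpha}+\chi^{1/\beta})$ exists if and only if $\alpha+\beta\le2$. This condition is necessary even for $T_\epsilon=O(\kappa^{1/\alpha}\chi^{1/\beta})$.*

*(iii) The least $\xi$ for which a robust algorithm with at most $p$ primal modes has $T_\epsilon=O((\kappa\chi)^\xi)$ is $\frac12+\frac1{2p}$. In particular, no robust algorithm has $T_\epsilon\le(\kappa\chi)^{1/2+o(1)}$.*

*(iv) For every $\tau>0$, there is a robust algorithm with $e_k\le\epsilon$ for all $\epsilon\in(0,1)$ and all $k\ge C(\kappa\chi)^{1/2+\tau}\epsilon^{-\tau}$.*

*Proof.* (i) Sufficiency is Theorem 1 with $N=1$ and $\beta_j=2-\alpha_j$.

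For necessity, list the eigenvalue moduli of $G(1-1/T,0)$ as $a_1(T),\dots,a_p(T)$, with repetitions if needed. Choose a sequence $T\to\infty$ along which each $\log a_j(T)/\log T$ converges to some $\alpha_j\in[-\infty,\infty]$. If $(\alpha,\beta)$ is attained, then $T_{1/32}((cT)^\alpha,(cT)^\beta)\le T$ for some $c>0$ and all large $T$. Theorem 2 gives $\alpha\le\alpha_j\le2-\beta$ for some $j$. Any $\alpha_j\notin(0,2)$ can be discarded.

(ii) Sufficiency is Theorem 1 with $p=N=1$. For necessity, take $T=O(t)$ exceeding both $T_{1/32}(t^\alpha,2)$ and $T_{1/32}(\kappa_0,t^\beta)$. There is only one eigenvalue $a$, so $t^\alpha\le C|a|$ and $t^\beta\le CT^2/|a|$. Hence $t^{\alpha+\beta}=O(t^2)$.

(iii) An algorithm with exponent $\xi>0$ attains the open segment $\alpha+\beta=1/\xi$. Each rectangle in (i) covers an $\alpha$-interval of this segment of length at most $2-1/\xi$. So $p(2-1/\xi)\ge1/\xi$, which means $\xi\ge(p+1)/(2p)$.

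Conversely, take $\alpha_j=2j/(p+1)$, $\beta_j=2-\alpha_j$ and $N=1$. Choose $j$ with $(\kappa\chi)^{(j-1)/p}\le\kappa\le(\kappa\chi)^{j/p}$. Then $\chi\le(\kappa\chi)^{(p+1-j)/p}$, so $T_0\le(\kappa\chi)^{(p+1)/(2p)}$.

(iv) Take $p$ large and multiply the orders in (iii) by a factor slightly below $1$, so that $T_0\le(\kappa\chi)^{1/2+\tau}$. Choose $N$ with $\sigma\ge1/\tau$ and apply the last-iterate bound of Theorem 1. ∎

Finally, finite memory confines an algorithm to the single rectangle $(0,1]^2$. This is related to the single-agent bounds of [9], but holds at a fixed accuracy.

**Theorem 4.** *Suppose that an integer order algorithm satisfies $t^{-1}\sum_{k<t}e_k^2\to0$ on every instance. Then there are $\epsilon,c>0$ such that $T_\epsilon(\kappa,\chi)\ge c(\kappa+\chi)$. Instances in which all agents have the same Hessian suffice.*

*Proof.* We use two families with a small parameter $s>0$.

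- In the first, $H=sI$ and $b$ is a consensus vector on the ring with three agents.
- In the second, $H=I$ and $Wb=sb$ on the ring with $n$ agents, where $s=\sin^2(\pi/n)$.

In both families $e_k=|f_k(s)|$, where $F(z,s)=\sum_kf_k(s)z^k$ is, respectively,

$$\frac{1-sO(z,0)(I+sG(z,0))^{-1}\mathbf 1}{1-z}\qquad\text{or}\qquad\frac{O(z,s)(I+G(z,s))^{-1}\mathbf 1}{1-z}.$$

In the first family, $f_k(0)=1$. In the second, $f_k(0)b$ is the output for a consensus vector $b$, so $f_k(0)\to1$ in mean square. In either case $f_k(0)\not\to0$.

Write $F$ as a ratio of coprime polynomials in $(z,s)$, with denominator $V$ satisfying $V(0,0)\ne0$. For all but finitely many $s$, the numerator and denominator have no common zero in $z$. So, for small $s$ in the family, convergence implies that $V(\cdot,s)$ has no zero in $|z|<1$. By Hurwitz's theorem, neither has $V(\cdot,0)$.

Choose $\varrho>1$ such that $V(\cdot,0)$ has no zero in $1<|z|\le\varrho$. For small $s$, let $\zeta_1,\dots,\zeta_J$ be the reciprocals of the zeros of $V(\cdot,s)$ in $|z|<\varrho$, with multiplicity. Their number is constant, and $J\ge1$ because $f_k(0)\not\to0$. Their product is analytic in $s$ and has modulus $1$ at $s=0$. Thus, in the family,

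$$|\zeta_i|\le1,\qquad\prod_i|\zeta_i|\ge1-Cs.$$

The residue theorem on $|z|=\varrho$ gives $f_k(s)=h_k+O(\varrho^{-k})$, uniformly for small $s$. Here $(h_k)$ satisfies the linear recurrence with characteristic roots $\zeta_i$. By continuity and $f_k(0)\not\to0$, there is a fixed $k_0$ with $|h_{k_0}|\ge c$ for all small $s$.

For each $l\ge1$, the sequence $(h_{k_0+jl})_j$ satisfies the recurrence with roots $\zeta_i^l$. Hence

$$c\,(1-Cs)^l\le2^J\max_{1\le j\le J}|h_{k_0+jl}|.$$

Square and sum over $l\le\lceil1/s\rceil$. Each index occurs at most $J$ times, and the remainder $O(\varrho^{-k})$ is bounded in $\ell^2$. For small $s$ and $t=k_0+1+J\lceil1/s\rceil$, we obtain $\sum_{k<t}e_k^2\ge c't$.

If $\epsilon^2<c'$, the settling time therefore exceeds $1/s$. Take $s=1/\kappa$ in the first family and $s\in[1/\chi,2/\chi]$ in the second. Bounded values of $\kappa$ or $\chi$ are absorbed in the constant. ∎

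The bound is sharp, since Algorithm 1 with $p=N=\alpha_1=\beta_1=1$ has integer order.

## 5. An Example

Take $N=1$, $(\alpha_1,\alpha_2,\alpha_3)=(\frac12,1,\frac32)$ and $\beta_j=2-\alpha_j$. Algorithm 1 then consists of five runs:

$$y=X[\tfrac12,\tfrac32]+X[1,1]+X[\tfrac32,\tfrac12]-X[\tfrac12,1]-X[1,\tfrac12].$$

The table lists the settling time bounds of Theorem 1, up to constants, in three regimes with $\kappa\chi\asymp R$.

| Algorithm | $\kappa=R$, $\chi$ bounded | $\kappa=\chi=R^{1/2}$ | $\kappa$ bounded, $\chi=R$ |
|---|---|---|---|
| Orders $(1,1)$ | $R$ | $R^{1/2}$ | $R$ |
| Orders $(\frac32,\frac12)$ | $R^{2/3}$ | $R$ | $R^2$ |
| Orders $(\frac12,\frac32)$ | $R^2$ | $R$ | $R^{2/3}$ |
| Five-run sum | $R^{2/3}$ | $R^{1/2}$ | $R^{2/3}$ |

By Theorem 4, no integer order algorithm improves an exponent in the first row. By Theorem 2, a robust algorithm with one gradient per round that achieves $R^{2/3}$ in the first column needs order $R^2$ in the last, once the bounded $\kappa$ is at least $\kappa_0$. The five-run sum obtains the best entry of each column without detecting the regime. Its general bound $O((\kappa\chi)^{2/3})$ has the optimal exponent for three primal modes.

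## 6. Conclusion

For quadratic consensus problems, the condition $\alpha+\beta=2$ that appears in [1] is the exact boundary for robust linear time-invariant algorithms that know neither condition number. Each primal mode provides at most one rectangle under this line, and sums of fractional order primal-dual iterations realize every finite staircase. Integer order algorithms reach only the corner $(1,1)$.

Algorithm 1 stores its whole history, and its constants grow as the exponent approaches $1/2$. We have not determined whether the full staircase is attainable for nonquadratic costs, whether Assumption 2 can be weakened when $m\ge2$, or whether $p$ corners require $2p-1$ gradients per round.

## References

[1] W. Dai, W. Wang, Z. Mao, R. Jiang, F. Nian, and T. Li, "Distributed policy evaluation with fractional order dynamics in multiagent reinforcement learning," *Security and Communication Networks*, Article ID 1020466, 2021.

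[2] H.-T. Wai, Z. Yang, Z. Wang, and M. Hong, "Multi-agent reinforcement learning via double averaging primal-dual optimization," *NeurIPS*, 2018.

[3] L. Cassano, K. Yuan, and A. H. Sayed, "Multiagent fully decentralized value function learning with linear convergence rates," *IEEE Transactions on Automatic Control*, vol. 66, 2021.

[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[5] D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," *NeurIPS*, 2020.

[6] X. Chen, I. Kuruzov, and G. Scutari, "A line-search-free method for adaptive decentralized optimization," arXiv:2605.00711, 2026.

[7] A. Sundararajan, B. Van Scoy, and L. Lessard, "A canonical form for first-order distributed optimization algorithms," arXiv:1809.08709, 2018.

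[8] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Transactions on Signal Processing*, vol. 67, 2019.

[9] Y. Arjevani and O. Shamir, "On the iteration complexity of oblivious first-order optimization algorithms," *ICML*, 2016.

[10] S. Liang, L. Wang, and G. Yin, "Fractional differential equation approach for convex optimization with convergence rate analysis," *Optimization Letters*, vol. 14, 2020.

[11] S. Cheng, S. Liang, and Y. Fan, "Distributed solving Sylvester equations with fractional order dynamics," *Control Theory and Technology*, vol. 19, 2021.

[12] A. Sarlette, "Adding a single state memory optimally accelerates symmetric linear maps," arXiv:1412.0402, 2014.

[13] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882, 2024.

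[14] I. K. Ozaslan, T. T. Georgiou, and M. R. Jovanović, "Automated algorithm design via Nevanlinna-Pick interpolation," arXiv:2509.21416, 2025.

[15] C. Lubich, "Discretized fractional calculus," *SIAM Journal on Mathematical Analysis*, vol. 17, 1986.

[16] L. D. Popov, "A modification of the Arrow–Hurwicz method for search of saddle points," *Mathematical Notes*, vol. 28, 1980.

[17] M. Griebel, M. Schneider, and C. Zenger, "A combination technique for the solution of sparse grid problems," in *Iterative Methods in Linear Algebra*, North-Holland, 1992.
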